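# On the Sharp Capacity of Embedding-Based Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-vector retriever can return only a limited number of document sets with a guaranteed score gap. Weller et al. showed that realizing all top-$k$ subsets of $n$ documents with margin $\gamma$ in dimension $d$ requires $\binom nk\le(1+1/\gamma)^d$. Later work improved the dependence on $k$, up to an unspecified constant in the exponent. In this work we show that capacity is governed by the square root of the margin. We prove that
$$d\ \ge\ (2-o(1))\,\frac{\log\binom nk}{\log\bigl(1/(2\gamma\sqrt k)\bigr)}\qquad\text{as }\gamma\sqrt k\to0,$$
uniformly over $n\ge 2k$. For fixed $d\ge k$ we prove the stronger bound $\binom nk\le\gamma^{-(d-k)/2-o(1)}$. Both bounds remain true if only a fixed fraction of the subsets is realized. For every fixed fraction below one, we construct embeddings that attain the constant $2$, and embeddings that attain the exponent $(d-k)/2$ whenever $d\in\{2k,3k,\dots\}$. In these dimensions the best margin for retrieving, say, 99% of the top-$k$ sets is $n^{-2k/(d-k)}$ up to logarithmic factors.

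## 1 Introduction

Dense retrieval stores one vector per document and ranks documents by their inner product with a query vector. Queries that carry instructions or logical conditions can make almost any group of documents relevant together. It therefore matters how many groups a given dimension can support.

Without a margin, $2k$ dimensions support all groups of size $k$ (Alon et al., 1985; Wang et al., 2026). With a margin, which is needed to withstand noise and quantization, the dimension must grow with the corpus. Weller et al. (2026) proved this by a packing argument, and Bangachev et al. (2026) strengthened their bound for large $k$. These results do not identify the leading constant in the dimension. That constant becomes an exponent when one asks how many documents a model can hold, or how large its margin can be.

Both earlier proofs pack balls whose radius is linear in the margin. We pack the sum of a query and the documents it retrieves, and find that **the radius can be proportional to the square root of the margin**. This doubles the leading constant of Weller et al. We then show that most retrieved sets span flat faces of the convex hull of the corpus, and that **accounting for these faces costs $k$ more dimensions**.

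Our contributions are: (1) an explicit lower bound with leading constant $2$, valid for all corpus sizes, (2) a bound in fixed dimension that lowers the largest possible margin from $O(n^{-k/d})$ to $n^{-2k/(d-k)+o(1)}$, and (3) two constructions showing that the constant, and the exponent for $d\in\{2k,3k,\dots\}$, are optimal once an arbitrarily small fixed fraction of the sets may be missed. The lower bounds hold under the original hypothesis of Weller et al., in which no set is missed.

## 2 Related Work

### 2.1 Dimension bounds for top-$k$ retrieval

Theorem 1 of Weller et al. (2026) states that realizing every $k$-subset with margin $\gamma$ requires
$$d\ge\frac{\log\binom nk}{\log(1+1/\gamma)}.\tag{1}$$
They leave open the case where only most subsets are realized. Wang et al. (2026) showed that, for $k\le n/2$, realizing every subset is possible in some dimension exactly when $2\gamma\le n/\sqrt{k(n-1)(n-k)}$. This makes $2\gamma\sqrt k$ the natural normalized margin.

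The closest work is Bangachev et al. (2026). Their Theorem 1.5 gives, for $n\ge3k$ and an unspecified universal $c>0$,
$$d\ge c\,\frac{k\log(n/k)}{\log\bigl(1+2/(\gamma\sqrt k)\bigr)}.\tag{2}$$
They fix the score threshold at zero, which changes the dimension by at most one and the margin by a constant factor. Their proof packs linear combinations of documents at distance of order $\gamma\sqrt k$. They also reach margin $\Theta(k^{-1/2})$ in dimension $O(k\log n)$, and inverse-polynomial margin in dimension $\Theta(k^2)$. Our Theorem 1 gives a bound of the form (2) with constant $2-o(1)$ at small margins. Our Theorem 2 gives an additional term that is absent from both (1) and (2).

### 2.2 Packings and convex bodies

For $k=1$ the square-root behavior is known. Bangachev et al. (2025) study this case through spherical codes, and the exponent $(d-1)/2$ is classical in polytope approximation (Dudley, 1974; Bronshtein & Ivanov, 1975). We borrow from the latter the idea of adding a normal vector to a boundary point, which also underlies the parametrization of monotone operators by Minty (1962).

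Our first proof follows the plan of the Rankin and Elias–Bassalygo bounds for codes: localize to a small ball, then bound average distances inside it (Rankin, 1955; Bassalygo, 1965). We localize with the standard Gaussian test channel (Cover & Thomas, 2006).

### 2.3 Neighborly embeddings

Perles asked for the least dimension in which every $k$ points of an $m$-dimensional manifold can be exposed by a supporting hyperplane (Kalai & Wigderson, 2008). The threshold $k(m+1)$ arises there from counting tangent directions (see Vassiliev, 2014). Leroux & Rademacher (2022) study a relaxation to generic point sets, without a margin. Our Theorem 2 is a quantitative counterpart of the tangent count for arbitrary finite sets, which have no tangent spaces. Our first construction extends the usual squared-polynomial argument for the moment curve.

## 3 Representational Capacity with a Margin

This section proves the two lower bounds.

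**Setup.** Fix integers $1\le k<n$, a margin $0<\gamma\le1$, and unit document vectors $v_1,\dots,v_n\in\mathbb R^d$. Following Weller et al., a $k$-subset $S\subseteq[n]$ is *realized* if some unit query $u_S$ satisfies
$$\min_{i\in S}\langle u_S,v_i\rangle\ \ge\ \max_{j\notin S}\langle u_S,v_j\rangle+2\gamma.\tag{3}$$
For $0<p\le1$, the documents form a *$(p,\gamma)$-embedding* if at least $p\binom nk$ subsets are realized. The setting of (1) is $p=1$.

Let $d_p(n,k,\gamma)$ be the least dimension of such an embedding, and let $\gamma_p(n,k,d)$ be the supremum of the possible margins in dimension $d$. Logarithms are natural unless a base is shown, and we write
$$\theta=2\gamma\sqrt k,\qquad \ell=\log(1/\theta).$$
Both proofs use the inequality
$$\|a+b\|^2\ge4\langle a,b\rangle.\tag{4}$$

### 3.1 The leading constant

**Theorem 1 (Dimension lower bound).** *Every $(p,\gamma)$-embedding in $\mathbb R^d$ satisfies*
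$$\log\left(p\binom nk\right)\ \le\ \frac d2\log\frac1{\rho\theta\sqrt p}+\rho k\log\frac{4n}{\rho k}\tag{5}$$
*for every $\rho\in(0,1]$ with $\rho\theta\sqrt p<1$. Hence, for fixed $p$ and $\theta\to0$, uniformly over all $n\ge2k$,*
$$d\ \ge\ \left(2-O\!\left(\frac{\log\ell}{\ell}\right)\right)\frac{\log\binom nk}{\ell}.\tag{6}$$

*Proof.* Let $\bar v$ be the mean document. For each realized set $S$, put
$$x_S=\sum_{i\in S}(v_i-\bar v),\qquad w_S=\tfrac12\bigl(u_S+\sqrt{p/k}\;x_S\bigr).$$

*Separation.* Given realized sets $S,T$, match the elements of $S\setminus T$ with those of $T\setminus S$. As in the proof of (1), each matched pair $(i,j)$ has $\langle u_S-u_T,v_i-v_j\rangle\ge4\gamma$. Summing gives $\langle u_S-u_T,x_S-x_T\rangle\ge4\gamma|S\setminus T|$. By (4),
$$\|w_S-w_T\|^2\ \ge\ 4\gamma\sqrt{p/k}\,|S\setminus T|\ =\ \frac{\theta\sqrt p}{k}\,|S\triangle T|.\tag{7}$$

*Size.* The average of $\|x_S\|^2$ over all $k$-subsets equals
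$$\frac{k(n-k)}{n-1}\cdot\frac1n\sum_i\|v_i-\bar v\|^2\le k.$$
From now on let $S$ be uniform among the realized sets. Then $\mathbb E\|x_S\|^2\le k/p$, and so $\mathbb E\|w_S\|^2\le1$.

*Adding noise.* Set $\Delta=\rho\theta\sqrt p$ and
$$Y=\sqrt{1-\Delta}\,w_S+\sqrt{\Delta/d}\;G,$$
where $G$ is an independent standard Gaussian vector. We have $\mathbb E\|Y\|^2\le1$. Since a Gaussian maximizes differential entropy for a given second moment, the mutual information satisfies
$$I(S;Y)\le\frac d2\log\frac1\Delta.\tag{8}$$
Moreover,
$$\mathbb E\|w_S-\sqrt{1-\Delta}\,Y\|^2\le\Delta^2+\Delta(1-\Delta)=\Delta.$$
Given $Y$, let $T$ be an independent sample from the conditional law of $S$. The conditional mean minimizes squared error, so
$$\mathbb E\|w_S-w_T\|^2=2\,\mathbb E\bigl\|w_S-\mathbb E[w_S\mid Y]\bigr\|^2\le2\Delta.$$
Write $q_i=\Pr(i\in S\mid Y)$ and $g_i=q_i(1-q_i)$. Then $\mathbb E|S\triangle T|=2\sum_i\mathbb Eg_i$, and (7) yields
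$$\sum_i\mathbb Eg_i\le\rho k.\tag{9}$$

*Remaining entropy.* We claim that the binary entropy satisfies $h(q)\le g\log(4/g)$, where $g=q(1-q)$. The function
$$\psi(q)=\frac{-q\log q}{1-q}=\int_0^1\frac{q}{t+(1-t)q}\,dt$$
is concave because each integrand is. The claim follows from
$$h(q)/g+\log g=\psi(q)+\psi(1-q)\le2\psi(1/2)=\log4.$$
The function $g\log(4/g)$ is concave and increasing on $[0,1]$. Subadditivity of entropy, Jensen's inequality and (9) therefore give
$$H(S\mid Y)\le\sum_i\mathbb E\,h(q_i)\le\rho k\log\frac{4n}{\rho k}.$$
Adding (8) proves (5), since $H(S)\ge\log\bigl(p\binom nk\bigr)$.

For (6), take $\rho=1/\ell$. When $n\ge2k$ we have $\log\binom nk\ge k\log(n/k)\ge k\log2$. Thus the last term of (5) is at most $\frac{1+\log_2(4\ell)}{\ell}\log\binom nk$. Using $d\ge1$ to absorb $\log(1/p)$, we get
$$\left(1-\frac{1+\log_2(4\ell)}\ell\right)\log\binom nk\le\frac d2\bigl(\ell+\log\ell+3\log(1/p)\bigr),$$
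which implies (6). ∎

### 3.2 The exponent in fixed dimension

The previous proof assigns one point to each realized set. We now assign a whole parallelepiped, obtained by varying the weights of the documents and of the query. The difficulty is that these parallelepipeds may have tiny volume, because the documents may cluster at many scales. We remove this degeneracy by a change of coordinates that preserves the margin up to a constant.

**Theorem 2 (Fixed dimension).** *Fix $d\ge k\ge1$ and $p\in(0,1]$. There is a constant $C=C(d,k,p)$ such that every $(p,\gamma)$-embedding of $n$ documents in $\mathbb R^d$ satisfies*
$$\binom nk\le n^k\le C\,\gamma^{-(d-k)/2}\,\bigl(\log(e/\gamma)\bigr)^{(k+1)2^k}.$$

*Proof.* Constants $c,C>0$ depend only on $d,k,p$, and we may assume that $n$ exceeds any such constant. Put $L=\log(e/\gamma)$.

For a tuple of vectors, the *height* of an entry is its distance from the span of the other entries. The *volume* of the tuple is that of the parallelepiped it spans, which is at least the product of the heights.

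**Step 1: most realized sets are faces with the same margin.** Call a nonempty set $A$ of at most $k$ documents *separated* if its convex hull is at distance at least $2\gamma$ from the convex hull of the other documents. Realized sets are separated.

Suppose $A$ is not separated. By Carathéodory's theorem, some set $W(A)$ of at most $d+1$ documents outside $A$ has its hull at distance less than $2\gamma$ from the hull of $A$. Every realized $S\supseteq A$ must meet $W(A)$. The number of realized sets with a non-separated subset is therefore at most
$$\sum_{a=1}^{k-1}n^a(d+1)n^{k-a-1}\le k(d+1)n^{k-1}.$$
Discard these sets. At least $cn^k$ remain.

Let $S$ be a remaining set and let $\emptyset\ne A\subseteq S$. Subtract a convex combination of the documents outside $A$ from an affine combination of those in $A$. The coefficients of the result sum to zero. The positive ones are supported on a set $P\subseteq A$ and have total $s\ge1$. The result is thus $s(y-y')$, with $y$ in the hull of $P$ and $y'$ in the hull of its complement. Since $P$ is separated, its norm is at least $2\gamma$.

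So the affine hull of $A$ is at distance at least $2\gamma$ from the convex hull of the other documents. Separating these two convex sets gives an affine function, with unit linear part, that vanishes on $A$ and is at least $2\gamma$ on all other documents. In terms of $a_j=(v_j,1)\in\mathbb R^{d+1}$, we obtain a vector $f_A$ with
$$\|f_A\|\le\sqrt2,\qquad\langle f_A,a_i\rangle=0\ \ (i\in A),\qquad\langle f_A,a_j\rangle\ge2\gamma\ \ (j\notin A).\tag{10}$$
Taking $A=S\setminus\{i\}$ shows that all heights of $(a_i)_{i\in S}$ lie in $[\gamma,\sqrt2]$. For $k=1$ this is immediate. The volume lies in $[\gamma^k,2^{k/2}]$.

**Step 2: a regular subfamily.** Partition $[n]$ into classes $V_1,\dots,V_k$ so that at least a $k!/k^k$ fraction of the remaining sets have one element in each class. A random partition does this in expectation. Regard these sets as tuples in $V_1\times\dots\times V_k$.

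Sort the tuples by the dyadic ranges of their $k$ heights and of their volume. The largest group $\mathcal G$ has $\delta n^k$ members, where $\delta\ge cL^{-(k+1)}$. Let $[\eta_r,2\eta_r)$ be its range for the $r$th height, and put $b_j=a_j/\eta_r$ for $j\in V_r$. Since $\eta_r\le\sqrt2$, the following hold for $S\in\mathcal G$:

- every height of $b_S=(b_i)_{i\in S}$ lies in $[1,2]$;
- the volumes of any two tuples $b_S$ differ by a factor of at most $2$;
- $\langle f_S,b_j\rangle$ is zero for $j\in S$ and at least $\gamma$ for $j\notin S$.

A *hybrid* of two tuples takes each coordinate from one of the two. Applying Cauchy–Schwarz once in each coordinate (the standard box inequality) shows that all $2^k$ hybrids of two independent uniform elements of $[n]^k$ lie in $\mathcal G$ with probability at least $\delta^{2^k}$. Hence there are a tuple $R=(j_1,\dots,j_k)\in\mathcal G$ and a family $\mathcal H\subseteq\mathcal G$ with
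$$|\mathcal H|\ge\delta^{2^k}n^k,\tag{11}$$
such that every hybrid of $R$ and a member of $\mathcal H$ lies in $\mathcal G$.

**Step 3: changing coordinates.** Let $B$ be the matrix with columns $b_{j_1},\dots,b_{j_k}$, and define
$$J=(I+BB^\top)^{-1/2},\qquad z_j=Jb_j.$$
Then $\|J\|\le1$ and $\|JB\|\le1$. Fix $S=(i_1,\dots,i_k)\in\mathcal H$. We check three properties.

*The documents are bounded.* Replacing $j_r$ by $i_r$ in $R$ gives a member of $\mathcal G$. Its $r$th height is at most $2$, so
$$b_{i_r}=\sum_{s\ne r}c_sb_{j_s}+e,\qquad\|e\|\le2.$$
Its $s$th height is at least $1$ and at most $\|e\|/|c_s|$, so $|c_s|\le2$. It follows that $\|z_{i_r}\|\le2k$.

*The margin is preserved.* Replacing $i_r$ by $j_r$ in $S$ also gives a member of $\mathcal G$. Thus $b_{j_r}$ is within distance $2$ of a subspace orthogonal to $f_S$, and $|\langle f_S,b_{j_r}\rangle|\le2\sqrt2$. Therefore
$$\|J^{-1}f_S\|^2=\|f_S\|^2+\|B^\top f_S\|^2\le2+8k.$$
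Let $g_S$ be the unit vector in the direction of $J^{-1}f_S$, and let $\gamma'=\gamma/\sqrt{2+8k}$. Since $J$ is symmetric,
$$\langle g_S,z_j\rangle=0\ \ (j\in S),\qquad\langle g_S,z_j\rangle\ge\gamma'\ \ (j\notin S).\tag{12}$$

*The volume is bounded below.* The heights of $b_R$ are at least $1$, so $\|Bx\|\ge\|x\|_\infty\ge\|x\|/\sqrt k$. The singular values of $B$ therefore satisfy $\sigma_r^2\ge1/k$, and
$$\det J=\prod_r(1+\sigma_r^2)^{-1/2}\ge\frac{(k+1)^{-k/2}}{\operatorname{vol}(b_R)}.$$
All singular values of $J$ are at most $1$, so $J$ multiplies every $k$-dimensional volume by at least $\det J$. Hence $(z_i)_{i\in S}$ has volume at least $\frac12(k+1)^{-k/2}$.

**Step 4: packing.** For $S\in\mathcal H$, let
$$P_S=\Bigl\{\sum_{i\in S}\lambda_iz_i-s\,g_S:\ \lambda_i\in[1,2],\ s\in[1,2]\Bigr\}.$$
Since $g_S$ is a unit vector orthogonal to each $z_i$ with $i\in S$, this parallelepiped has $(k+1)$-dimensional volume at least $c$.

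Take $y-sg_S\in P_S$ and $y'-s'g_T\in P_T$ with $S\ne T$, where $y,y'$ are the weighted document sums. Each of $S,T$ has an element outside the other, so (12) gives
$$\langle y-y',\,s'g_T-sg_S\rangle=s'\langle y,g_T\rangle+s\langle y',g_S\rangle\ge2\gamma'.$$
By (4), the distance between $P_S$ and $P_T$ is at least $\sqrt{8\gamma'}$.

Thicken each $P_S$ by a ball of radius $\sqrt{\gamma'}$ in the orthogonal complement of its span, which has dimension $d-k$. The resulting bodies are disjoint and each has volume at least $c\gamma^{(d-k)/2}$. All of them lie in the ball of radius $4k^2+3$ in $\mathbb R^{d+1}$. Thus $|\mathcal H|\le C\gamma^{-(d-k)/2}$, and (11) completes the proof. ∎

### 3.3 Implications

**Numerical instantiation.** Inequality (5) has no hidden constants. Table 1 evaluates it at the margin $\gamma=0.1$ used by Weller et al. We omit their columns $k=100$ and $k=1000$, where this margin exceeds the feasibility limit of Wang et al.

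| Corpus size $n$ | $k=2$, bound (1) | $k=2$, Theorem 1 | $k=10$, bound (1) | $k=10$, Theorem 1 |
|---|---|---|---|---|
| $10^3$ | 6 | 7 | 23 | 39 |
| $10^6$ | 12 | 15 | 52 | 99 |
| $10^9$ | 17 | 23 | 81 | 159 |
| $10^{11}$ | 21 | 28 | 100 | 200 |

*Table 1: Lower bounds on $d$ for $p=1$ and $\gamma=0.1$. We use $\rho=1/4$ for $k=2$ and $\rho=2/5$ for $k=10$.*

**Consequences.** For fixed $d>k$, Theorem 2 forces the margin to be at most $n^{-2k/(d-k)+o(1)}$, while (1) gives $O(n^{-k/d})$. For example, every pair of documents can be retrieved in four dimensions. Bound (1) allows a margin of order $n^{-1/2}$ there, but the margin can be no larger than $n^{-2+o(1)}$.

## 4 Best-Case Constructions

We now show that the lower bounds are attained when $p<1$. We use the standard fact that the unit ball of $\mathbb R^s$ contains at least $\varepsilon^{-s}$ points at mutual distance at least $\varepsilon$. Indeed, the $\varepsilon$-balls around a maximal such set cover the unit ball.

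### 4.1 A fixed number of relevant documents

**Theorem 3 (Attaining the exponent).** *For every $k\ge1$ and $p\in(0,1)$ there is $c=c(k,p)>0$ such that, for all integers $m\ge1$ and $n>k$, there is a $(p,\,cn^{-2/m})$-embedding of $n$ documents in $\mathbb R^{k(m+1)}$.*

*Proof.* Constants depend only on $k$ and $p$.

*Documents.* For $t\in[0,1]$ and $y$ in the unit ball of $\mathbb R^{m-1}$, define
$$z(t,y)=(1,t,\dots,t^{2k-1},\ y,ty,\dots,t^{k-1}y)\in\mathbb R^{k(m+1)},\qquad\omega(t,y)=1+t^{2k}+\|y\|^2.$$
Let $e$ be the $0/1$ vector marking the $k$ coordinates $1,t^2,\dots,t^{2k-2}$. Then
$$\|z\|^2=\omega\sum_{a=0}^{k-1}t^{2a}=\omega\langle e,z\rangle.$$
It follows that
$$v(t,y)=\frac1{\sqrt k}\Bigl(\frac{2z}{\omega}-e\Bigr)$$
is a unit vector.

Put $q_0=\lceil k^2/(1-p)\rceil$ and $q=q_0\lceil n^{1/m}\rceil$. Let $\mathcal Y$ be a $1/q$-separated set of $q^{m-1}$ points in the unit ball of $\mathbb R^{m-1}$. The grid
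$$\Gamma=\{0,1/q,\dots,(q-1)/q\}\times\mathcal Y$$
has at least $n$ points.

Call a $k$-subset of $\Gamma$ *spread* if its $t$-coordinates differ pairwise by at least $1/q_0$. A random pair of distinct points violates this condition with probability at most $2/q_0$. So the fraction of spread subsets is at least $1-k^2/q_0\ge p$. By averaging, the same holds within some $n$-point subset of $\Gamma$. Its images under $v$ are our documents.

*Queries.* Let $S=\{(t_i,y_i)\}_{i=1}^k$ be spread. Let $P$ be the vector-valued polynomial of degree at most $k-1$ with $P(t_i)=y_i$. By Lagrange's formula, its coefficients have norm at most $C$, independently of $m$. Define
$$F(t,y)=\|y-P(t)\|^2+\prod_{i=1}^k(t-t_i)^2.$$
This function vanishes on $S$.

For $(t,y)\in\Gamma\setminus S$, let $t_i$ be a node nearest to $t$. Every other node is at distance at least $1/(2q_0)$ from $t$, so $|t-t_i|\le C\sqrt F$. Also,
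$$\|y-y_i\|\le\|y-P(t)\|+C|t-t_i|\le C'\sqrt F.$$
Since $|t-t_i|+\|y-y_i\|\ge1/q$, we conclude that $F(t,y)\ge c/q^2$.

Expanding the definition gives $F=\omega-\langle b,z\rangle$ for a vector $b$ with $\|b\|\le C$. Indeed, $\|y\|^2$ and $t^{2k}$ both appear with coefficient one, and every other monomial is a coordinate of $z$. We have $b\ne0$ because $F$ has a zero. Finally,
$$\langle b,v(t,y)\rangle=\frac{2-\langle b,e\rangle}{\sqrt k}-\frac{2F(t,y)}{\sqrt k\,\omega(t,y)}.$$
As $\omega\le3$, the query $b/\|b\|$ realizes $S$ with margin at least $c/q^2$. Since $q\le2q_0n^{1/m}$, the theorem follows. ∎

**Corollary 4 (Sharp bounds for fixed $k$).** *Fix $k\ge1$ and $p\in(0,1)$, and let $n\to\infty$.*

1. *For fixed $d\in\{2k,3k,\dots\}$,*
$$c\,n^{-2k/(d-k)}\le\gamma_p(n,k,d)\le n^{-2k/(d-k)}(\log n)^{O(1)}.$$
2. *For fixed $\alpha>0$ and all large $n$,*
$$k+\frac{2k}{\alpha}\ \le\ d_p(n,k,n^{-\alpha})\ \le\ 2k+k\Bigl\lfloor\frac2\alpha\Bigr\rfloor.$$
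3. *If $\gamma\to0$ and $\log(1/\gamma)=o(\log n)$, then*
$$d_p(n,k,\gamma)=(2+o(1))\frac{k\log n}{\log(1/\gamma)}.$$

*Proof.* Part 1 combines Theorem 3 for $m=d/k-1$ with Theorem 2, where $\log(e/\gamma)=O(\log n)$ in the relevant range.

In part 2, Theorem 2 excludes every $d\ge k$ with $\alpha(d-k)/2<k$. Smaller dimensions are excluded by padding with zeros. For the upper bound, use Theorem 3 with $m=\lfloor2/\alpha\rfloor+1$.

Part 3 combines (6) with Theorem 3 for $m=\lceil2\log n/\log(c/\gamma)\rceil$. ∎

The bounds in part 2 differ by at most $k$, and they sometimes determine the dimension. For example, retrieving 99% of all pairs with margin $n^{-0.7}$ takes exactly $8$ dimensions for large $n$. Bound (1) gives $3$, even when all pairs are required.

### 4.2 A growing number of relevant documents

The constant in Theorem 3 deteriorates with $k$. To avoid this, we replace polynomial interpolation by interpolation with random keys. Storing a value as a tensor product with a key, and reading it with a dual basis, is the binding scheme of Smolensky (1990). We add two smaller blocks of coordinates to suppress unused keys and to repair collisions.

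**Theorem 5 (Attaining the constant).** *There are absolute constants $C,\theta_0>0$ such that, for all $1\le k<n$ and $\theta=2\gamma\sqrt k\le\theta_0$, there is a $(1-C/\ell,\ \gamma)$-embedding in dimension*
$$d\le\Bigl(2+\frac{C\log\ell}{\ell}\Bigr)\frac{k\log(n/k)}{\ell}+Ck\bigl(\theta^{-3}+\theta\log n\bigr).$$

*Proof.* We assume throughout that $\ell$ is sufficiently large. Set $M=\ell^5$ and $\mu=\theta\ell M<1/2$, and let
$$K=k+\lfloor k/\ell\rfloor,\quad B=\lceil k\theta^{-3}\rceil,\quad r=\lceil k\theta\log n\rceil,\quad m=1+\Bigl\lceil\frac{2\log(n/k)}{\log(1/(2\mu))}\Bigr\rceil.$$

*Documents.* Lift a $\sqrt{2\mu}$-separated subset of the unit ball of $\mathbb R^{m-1}$ to a hemisphere. This gives at least $n/k$ unit vectors in $\mathbb R^m$ with pairwise inner products at most $1-\mu$.

Divide the documents into $B$ buckets of size at most $\lceil n/B\rceil$, and let $t(j)$ be the bucket of $j$. Give each document one of these vectors $y_j$, with no repetition inside a bucket.

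Independently choose a uniform unit vector $\phi_t\in\mathbb R^K$ for each bucket and a uniform $z_j\in\{\pm r^{-1/2}\}^r$ for each document. With $e_t$ the standard basis of $\mathbb R^B$, set
$$v_j=\tfrac1{\sqrt3}\bigl(y_j\phi_{t(j)}^\top,\ e_{t(j)},\ z_j\bigr).$$
These are unit vectors in dimension $Km+B+r$, which satisfies the stated bound.

Let $S$ be an independent uniform $k$-subset. By averaging, it suffices to show that $S$ is realized with probability $1-O(1/\ell)$.

Let $S_1$ consist of the elements of $S$ that share their bucket with no other element of $S$. Call their buckets *active*, and put $S_2=S\setminus S_1$. Then
$$\mathbb E|S_2|\le k\cdot\frac nB\cdot\frac{k-1}{n-1}\le k\theta^3.\tag{13}$$

*First block: interpolation.* The keys $\phi_{t(i)}$ with $i\in S_1$ are almost surely linearly independent. Let $\phi_i^*$ be the dual basis in their span, and set
$$U=\sum_{i\in S_1}y_i(\phi_i^*)^\top.$$
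Thus $U\phi_{t(i)}=y_i$ for $i\in S_1$.

The number $1/\|\phi_i^*\|$ is the distance from $\phi_{t(i)}$ to the span of the other active keys. It is at least the length of the projection of $\phi_{t(i)}$ onto an independent subspace of dimension $\nu=K-k+1>k/\ell$. There are two cases.

- If $\nu\ge3$, the inverse moment of the beta distribution gives $\mathbb E\|\phi_i^*\|^2\le(K-2)/(\nu-2)\le6\ell$.
- If $\nu\le2$, then $k<2\ell$ and $K\le4\ell$. A coordinate of a uniform unit vector has absolute value at most $s$ with probability at most $s\sqrt K$. So some $\|\phi_i^*\|$ exceeds $\ell^3$ with probability at most $4\ell^{-3/2}$.

In both cases, $\sum_i\|\phi_i^*\|^2\le k\ell^6$ with probability $1-O(1/\ell)$.

Flipping the sign of one key flips only its own dual vector. Conditioned on $S$ and on the keys up to sign, the mean of $\|U\|_F^2$ is therefore $\sum_i\|\phi_i^*\|^2$. By Markov's inequality, the event
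$$\mathcal E=\{\|U\|_F^2\le k\ell^7\}$$
has probability $1-O(1/\ell)$.

*Second block: inactive buckets.* Condition on $S$ and the active keys, and suppose $\mathcal E$ holds. For an inactive bucket $t$, the key $\phi_t$ is still uniform. Put $X_t=\|U\phi_t\|$.

A coordinate of $\phi_t$ has $2q$th moment at most $(2q/K)^q$ for every integer $q\ge1$. The singular value decomposition of $U$ and Minkowski's inequality then give $\mathbb EX_t^{2q}\le(2q\ell^7)^q$. Taking $q=1$ and $q=\lceil\ell\rceil$, respectively,
$$\mathbb EX_t^2\le M^2,\qquad\mathbb E(X_t-M)_+^2\le M^2(2q/\ell^3)^q\le M^2\theta^3.\tag{14}$$

Set $\beta_t=M$ for active buckets and $\beta_t=-(X_t-M)_+$ for the others. By (14), $\mathbb E\|\beta\|^2\le3kM^2$. Consider the partial score
$$s(j)=\langle y_j,U\phi_{t(j)}\rangle+\beta_{t(j)}.$$
It equals $M+1$ on $S_1$ and is at most $M+1-\mu$ on the other documents in active buckets. In an inactive bucket $t$ it lies in $[-2X_t,M]$.

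*Third block: collisions.* Put $c_j=M+1-s(j)$ for $j\in S_2$ and $c_j=0$ otherwise. Then $s(j)+c_j$ equals $M+1$ on $S$ and is at most $M+1-\mu$ elsewhere. Define
$$\zeta=\sum_jc_jz_j,\qquad Q=(U,\beta,\zeta).$$
Under the conditioning above, $\mathbb Ec_j^2\le\mathbb E(2M+2X_{t(j)})^2\le16M^2$ for $j\in S_2$. The $z_j$ are independent of $c$. Removing the conditioning and using (13), we obtain
$$\mathbb E\bigl[\mathbf 1_{\mathcal E}\|\zeta\|^2\bigr]=\mathbb E\bigl[\mathbf 1_{\mathcal E}\|c\|^2\bigr]\le16kM^2\theta^3,\qquad\mathbb E\bigl[\mathbf 1_{\mathcal E}\|Q\|^2\bigr]\le20kM^2.$$
Hence, with probability $1-O(1/\ell)$,
$$\|c\|^2\le\ell kM^2\theta^3,\qquad\|Q\|^2\le\ell kM^2.\tag{15}$$

*The margin.* The full score is
$$\sqrt3\,\langle Q,v_j\rangle=s(j)+c_j+\sum_{i\ne j}c_i\langle z_i,z_j\rangle.$$
Fix $c$ satisfying the first bound in (15). By Hoeffding's inequality and a union bound, the probability that the last sum exceeds $\mu/4$ in absolute value for some $j$ is at most
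$$2n\exp\Bigl(-\frac{\mu^2r}{32\|c\|^2}\Bigr)\le2n^{1-\ell/32}=O(1/\ell).$$
Outside all these exceptional events, the unit query $Q/\|Q\|$ has score gap at least
$$\frac{\mu/2}{\sqrt3\,M\sqrt{\ell k}}=\sqrt{\frac{\ell}{12}}\cdot\frac{\theta}{\sqrt k}\ge2\gamma.\qquad∎$$

**Corollary 6 (Sharp constant for growing $k$).** *Fix $p,a\in(0,1)$. For every sufficiently small $\theta$, all $n\ge n_0(\theta,a)$, and all $1\le k\le n^a$,*
$$d_p\Bigl(n,k,\frac{\theta}{2\sqrt k}\Bigr)=\left(2+O\!\left(\frac{\log\ell}{\ell}\right)\right)\frac{\log\binom nk}{\ell},$$
*where the implied constant depends only on $p$.*

*Proof.* The lower bound is (6). For the upper bound, take $\theta$ small enough that $1-C/\ell\ge p$ and $\theta\le(1-a)/\ell^2$. Since $\log(n/k)\ge(1-a)\log n$, both $\theta\log n$ and $\theta^{-3}$ are at most $\log(n/k)/\ell^2$ for large $n$. Now apply Theorem 5 and $k\log(n/k)\le\log\binom nk$. ∎

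## 5 Conclusion

We strengthened the packing bound for single-vector retrieval in two ways. At small normalized margin $\theta$, each dimension carries at most about $\frac12\log(1/\theta)$ nats of information about the retrieved set. In fixed dimension, the exponent $d$ in the original bound can be replaced by $(d-k)/2$. When a fixed fraction of the sets may be missed, our constructions attain the first rate, and they attain the second in every dimension $2k,3k,\dots$.

## Limitations

The lower bounds cover $p=1$, but the constructions require $p<1$. We do not determine whether realizing every set forces a still larger constant or a smaller exponent.

If $d>2k$ is not a multiple of $k$, we only show for $p<1$ that the largest corpus has size between $\gamma^{-(\lfloor d/k\rfloor-1)/2+o(1)}$ and $\gamma^{-(d/k-1)/2-o(1)}$. We have not optimized the logarithmic factor or the constant in Theorem 2.

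Finally, the sharpness results concern small normalized margins and freely chosen vectors. They do not address whether a trained encoder can find these embeddings.
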